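\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{Finite Expression Approximation of Semilinear Heat Equations\\
with Samples Chosen Before the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

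\begin{document}
\maketitle

\begin{abstract}
Deterministic approximations of high-dimensional semilinear heat equations are commonly obtained by freezing the samples of a multilevel Picard estimator at an outcome that depends on the data. We ask whether the samples can be frozen before the data are known. We consider Lipschitz scalar nonlinearities, bounded initial conditions with H\"older constant $\Lambda\geq2$, and the spatial $L^2$ error at a fixed time $T$. The approximants read the initial condition at fixed translates of the evaluation point. For $1$-periodic data, we prove that a single expression with $O((d\log(d\Lambda)+\e^{-1})\e^{-2-\delta})$ operations and data evaluations has error at most $\e$ for all data simultaneously, where $\delta>0$ is arbitrary. If $\Lambda\geq d^2$ and $\e$ is small but at least $1/d$, this is optimal up to a factor $\e^{-\delta}\log^2(1/\e)$. For nonperiodic data on the unit cube, with fixed $\e<1$ and polynomially bounded $\Lambda$, the optimal size is instead $e^{(\mathfrak h+o(1))d}$. Here $\mathfrak h>0$ is the differential entropy of the sum of a uniform variable on $[0,1]$ and an independent Gaussian variable of variance $2T$. On larger cubes, polynomial size returns at side length $d$, up to logarithmic factors.

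\noindent\textbf{Keywords.} finite expressions, curse of dimensionality, multilevel Picard methods, derandomization, expander graphs.
\end{abstract}

\section{Introduction}

Multilevel Picard (MLP) methods \cite{EHJK,HJKNW} approximate solutions of the semilinear heat equation
\begin{equation}\label{eq:pde}
\partial_tu=\Delta u+f(u),\qquad u(0,\cdot)=g,
\end{equation}
at a cost that is polynomial in the dimension $d$ and the reciprocal accuracy $\e^{-1}$. They are randomized, and their guarantee concerns one pair $(f,g)$ at a time. Hutzenthaler, Jentzen, Kruse, and Nguyen \cite{HJKN} derived deterministic neural network approximations from them by integrating the mean-square error in space and selecting a good outcome. This approach has been carried to other settings, including more general operators \cite{CHW} and the torus \cite{DM}. Liu and Yang \cite[Theorem~4.1]{LY} recently used it to approximate solutions of \eqref{eq:pde} on $[0,1]^d$ by finite expressions \cite{LiangYang} of polynomial cost.

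Once the outcome is fixed, such an approximant combines finitely many translates $g(x+c_j)$ by arithmetic operations and applications of $f$, with $f$ and $g$ replaced by suitable expressions. We call a formula of this kind, with empty slots for $f$ and $g$, a \emph{template}. The template in \cite{LY} is selected after the data are given, and the work of selecting it is left outside the cost model. This suggests the question studied here: is there one template of polynomial size that is accurate for all admissible data?

At a single point $x$ there is none, because the data may vanish at the sampled points. This is the classical curse of dimensionality for deterministic integration \cite{Sukharev}. For the spatial $L^2$ error, however, an adversary must defeat the template at many points $x$ with the same function $g$. A union bound over the data does not decide whether this is possible, since H\"older classes can have metric entropy exponential in $d$. We show that the answer depends on the domain, and we give upper and lower bounds in each case.

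Theorem~\ref{thm:periodic} treats bounded periodic initial conditions with H\"older constant $\Lambda$. For period one and any $\delta>0$, it gives a template of size
\[
C\bigl(d\log(d\Lambda)+\e^{-1}\bigr)\e^{-2-\delta}
\]
whose $L^2$ error at time $T$ is at most $\e$ for every such $g$ and every $f$ in a Lipschitz class. We know of no earlier deterministic rule of polynomial cost with a worst-case guarantee over these classes. Theorem~\ref{thm:lower} shows that $cd\log\Lambda/(\e^2\log^2(1/\e))$ translates are necessary, even for $f=0$, if $\Lambda\geq d^2$ and $2^{-d/2}\leq\e\leq c$. The MLP estimator for one bounded datum uses $O(\e^{-2-\delta})$ evaluations. Thus, for $\Lambda\ge d^2$ and $1/d\leq\e\leq c$, serving all data at once costs essentially one factor $d\log\Lambda$.

Theorem~\ref{thm:cube} treats nonperiodic data, with the error measured on $[0,\ell]^d$. For fixed $\ell$ and $\e$ and polynomially bounded $\Lambda$, the optimal size is exponential in $d$, and we determine the exponent. In particular, the samples in \cite[Theorem~4.1]{LY} must depend on the data. The theorem also places the transition to polynomial size at $\ell=d$, up to logarithmic factors.

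The main difficulty lies in the periodic upper bound. For $f=0$, a union bound over Fourier modes shows that about $d\e^{-2}$ random translations suffice, as in the abelian case of the Alon--Roichman theorem \cite{AR}. Inserting such averages into the MLP recursion costs a factor $d$ on every level. The number of levels is unbounded as $\e\to0$, so the resulting bound is not polynomial. Nor can the factor $d$ be removed from an individual average, by Theorem~\ref{thm:lower}.

We therefore use a time grid with more than $d$ nodes and give each node its own short list of samples. The list is reused whenever the recursion visits that node. On each Fourier mode, the sampled Duhamel operator is then a sparse matrix indexed by the time nodes. This matrix approximates the exact one in operator norm even when the length of the lists does not depend on $d$. Operator norm bounds hold for all inputs, so they can replace the variance bounds in the MLP analysis. The number of time nodes enters the size only once, in the final average.

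The idea of paying once for an auxiliary index comes from the zig-zag product \cite{RVW}. The closest spectral result is that of Agarwal, Chandrasekaran, Kolla, and Madan \cite{ACKM}: random cyclic lifts of an expander still expand when the order of the group is exponential in the size of the base graph. We need a directed, weighted version for all degrees. We prove it by the edge counting and pruning arguments of \cite{FKS,FO} and the passage from discrepancy to norm of Bilu and Linial \cite{BL}. The periodic lower bound adapts Alon's rank argument for small-bias sets \cite{Alon}. The entropy exponent comes from an operator version of soft covering \cite{Wyner,HV}.

Section~\ref{sec:conventions} fixes the data classes and the cost model. Sections~\ref{sec:periodic} and~\ref{sec:lower} prove the upper and lower bounds for periodic data. Section~\ref{sec:cube} treats nonperiodic data.

\section{Conventions}\label{sec:conventions}

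Fix $T>0$, $L\geq1$, and $\rho\in(0,1]$. Throughout, $d\in\NN$, $\Lambda\geq2$, and $\ell\geq1$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and
\[
[g]\coloneqq\sup_{x\neq y}\frac{|g(x)-g(y)|}{|x-y|^\rho},
\qquad
\norm{g}_2^2\coloneqq\ell^{-d}\int_{[0,\ell]^d}|g(x)|^2\dd x.
\]
Let $\calF$ be the set of $L$-Lipschitz functions $f\colon\RR\to\RR$ with $|f(0)|\leq L$. Let $\calG_{d,\Lambda}$ be the set of functions $g\colon\RR^d\to[-1,1]$ with $[g]\leq\Lambda$. It contains every $\Lambda$-Lipschitz function with values in $[-1,1]$. Its $\ell\ZZ^d$-periodic members form the class $\calG^\ell_{d,\Lambda}$. When $\Lambda$ is polynomial in $d$, these data satisfy the assumptions of \cite[Section~4]{LY}.

Let $P_tg(x)\coloneqq\EE[g(x+\sqrt{2t}Z)]$, where $Z$ is a standard Gaussian vector in $\RR^d$. For $f\in\calF$ and $g\in\calG_{d,\Lambda}$, let $u=u_{f,g}$ be the unique bounded continuous solution of
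\begin{equation}\label{eq:mild}
u(t)=P_tg+\int_0^tP_{t-s}f(u(s))\dd s,\qquad t\in[0,T].
\end{equation}
It is periodic if $g$ is. With $B\coloneqq2e^{LT}$, Gr\"onwall's inequality gives $1+|u|\leq B$ and $|f(u)|\leq LB$. We repeatedly use the bound $\PP(|Z_1|>y)\leq e^{-y^2/2}$ for $y\ge0$.

A \emph{template} $\Psi$ is a finite sequence of instructions. Each instruction reads $g(x+c)$ for a fixed \emph{shift} $c\in\RR^d$, or applies $f$ or an operation of the dictionary $\mathcal D_0=\{+,-,\times,/,\max\{0,\cdot\},\sin,2^{(\cdot)}\}$ to earlier values and real constants. The output is denoted by $\Psi[f,g](x)$, and $\Size(\Psi)$ is the number of instructions. If $f$ and $g$ are finite expressions, then so is $\Psi[f,g]$, and in the unit-cost model of \cite{LY},
\[
\Cost(\Psi[f,g])\leq\Size(\Psi)\bigl(d+\Cost(f)+\Cost(g)\bigr).
\]
The templates constructed below use only linear operations and $f$. All arithmetic is exact.

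Our lower bounds hold in a larger model. A \emph{$Q$-point rule} assigns to $g$ the function $x\mapsto\Phi(x,g(x+c_1),\ldots,g(x+c_Q))$, where the shifts $c_j$ are fixed and $\Phi$ is any Borel function. For fixed $f$, a template of size $Q$ is a $Q$-point rule.

\section{Periodic semilinear heat equations}\label{sec:periodic}

We construct a deterministic MLP recursion whose samples are stored in tables indexed by time. In this section, $C$ denotes a constant depending only on $T,L,\rho,\delta$.

\begin{theorem}\label{thm:periodic}
For every $\delta>0$ there exists $C$ such that, for all $d\in\NN$, $\Lambda\geq2$, $\ell\geq1$, and $\e\in(0,1]$, there is a template $\Psi$ satisfying
\[
\sup_{f\in\calF}\ \sup_{g\in\calG^\ell_{d,\Lambda}}\norm{u_{f,g}(T)-\Psi[f,g]}_2\leq\e
\]
and
\begin{equation}\label{eq:size}
\Size(\Psi)\leq C\bigl(d\log(d\Lambda\ell)+\e^{-1}\bigr)\e^{-2-\delta}.
\end{equation}
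Every shift of $\Psi$ satisfies $|c|_\infty\leq C\log(d\Lambda\ell/\e)$. The random construction below, which does not use $f$ or $g$, produces such a template with probability at least $3/4$.
\end{theorem}

Clipping the output to $[-B,B]$ gives normalized $L^p$ error at most $2B\e^{2/p}$ for $p\geq2$. Polynomial size therefore suffices for every fixed $p<\infty$.

\subsection{Sample tables}

Fix $N\in\NN$ and $\Gamma\geq1$. Set $h\coloneqq T/N$, $t_i\coloneqq ih$, $I\coloneqq\{0,\ldots,N-1\}$, $\gamma\coloneqq\Gamma/T$, and
\[
p(i,j)\coloneqq\gamma h\,e^{-\gamma(t_i-t_j)}\mathbf 1_{\{j<i\}},\qquad i,j\in I.
\]
The entries of $p$ are at most $\Gamma/N$. Its row and column sums are at most $\gamma h/(e^{\gamma h}-1)\leq1$.

A \emph{table of degree $k$} consists of independent random variables $J_{ia}$ and $Z_{ia}$, for $i\in I$ and $1\leq a\leq k$. Each $Z_{ia}$ is a standard Gaussian vector in $\RR^d$. The variable $J_{ia}$ equals $j\in I$ with probability $p(i,j)$ and takes a dummy value with the remaining probability. If $J_{ia}\in I$, we call $(i,a)$ an \emph{edge} from $i$ to $J_{ia}$. An edge is \emph{retained} if at most $2k$ edges end at its endpoint, and is \emph{deleted} otherwise. For $\xi\in\RR^d$, define $N\times N$ matrices
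\[
A_\xi(i,j)\coloneqq p(i,j)e^{-(t_i-t_j)|\xi|^2},
\qquad
\widehat A_\xi(i,j)\coloneqq\frac1k\sum_{\substack{a:\ J_{ia}=j\\ (i,a)\text{ retained}}}e^{\ii\sqrt{2(t_i-t_j)}\,\xi\cdot Z_{ia}}.
\]
The absolute row and column sums of $\widehat A_\xi-A_\xi$ are at most $3$. By the Schur test, $\norm{A_\xi}\leq1$ and $\norm{\widehat A_\xi-A_\xi}\leq3$ for all $\xi$.

\begin{lemma}\label{lem:matrix}
Let $k\geq3$, and let $\Xi\subset\RR^d$ have at most $e^N$ elements. With probability at least $1-k(e/4)^k-4e^{-2N}-N^{-4}$,
\[
\max_{\xi\in\Xi}\norm{\widehat A_\xi-A_\xi}\leq64\sqrt{\Gamma/k}\,\log k.
\]
\end{lemma}

\begin{proof}
Put $V_\xi\coloneqq\widehat A_\xi-A_\xi$. For nonempty $S,S'\subseteq I$ of sizes $s,s'$, set $y\coloneqq\sqrt{\Gamma kss'}$. The expected number $\mu$ of edges from $S$ to $S'$ is at most $y^2/N$. Steps 1--3 show that, with the stated probability,
\begin{equation}\label{eq:discrepancy}
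k\,|\mathbf 1_S^{\mathsf T}V_\xi\mathbf 1_{S'}|\leq13y
\qquad\text{for all }S,S'\text{ and all }\xi\in\Xi.
\end{equation}

\medskip\noindent{\it Step 1. Deleted edges.}
The number of edges ending at a given node is a sum of independent Bernoulli variables, and its mean is at most $k$. An edge is deleted only if at least $2k$ other edges share its endpoint. By Chernoff's bound, this has probability at most $(e/4)^k$. By Markov's inequality, at most $N$ edges are deleted, except with probability $k(e/4)^k$.

\medskip\noindent{\it Step 2. Pairs with $y\geq N$.}
Let $X$ be the sum of the phases $e^{\ii\sqrt{2(t_i-t_j)}\xi\cdot Z_{ia}}$, $j=J_{ia}$, over all edges from $S$ to $S'$, including the deleted ones. Then $\EE X=k\mathbf 1_S^{\mathsf T}A_\xi\mathbf 1_{S'}$. The contributions of the pairs $(i,a)$ are independent, have modulus at most one, and have total second moment $\mu$. By Bernstein's inequality, each of $|\operatorname{Re}(X-\EE X)|$ and $|\operatorname{Im}(X-\EE X)|$ exceeds $8y$ with probability at most
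\[
2\exp\Bigl(-\frac{64y^2}{2y^2/N+32y/3}\Bigr)\leq2e^{-5N}.
\]
There are at most $(4e)^N$ triples $(S,S',\xi)$. Hence $|X-\EE X|\leq12y$ for all of them, except with probability $4e^{-2N}$. Removing the deleted edges changes $X$ by at most $N\leq y$, which gives \eqref{eq:discrepancy}.

\medskip\noindent{\it Step 3. Pairs with $y<N$.}
Now $k|\mathbf 1_S^{\mathsf T}A_\xi\mathbf 1_{S'}|\leq\mu\leq y$. It suffices to show that at most $8y$ retained edges go from $S$ to $S'$, a condition that does not involve $\xi$. If $\max\{s,s'\}>y$, the degree bounds allow at most $2k\min\{s,s'\}\leq2y$ such edges. If $\max\{s,s'\}\leq y$, the probability of at least $8y$ edges is at most
\[
\Bigl(\frac{e\mu}{8y}\Bigr)^{8y}\leq\Bigl(\frac y{eN}\Bigr)^{8y}.
\]
The function $z\mapsto(eN/z)^z$ increases on $[1,N]$. Thus there are at most $(eN/y)^{2y}$ pairs of the given sizes, and their total failure probability is at most $(y/(eN))^{6y}\leq(eN)^{-6}$. Summing over $s$ and $s'$ gives at most $N^{-4}$.

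\medskip\noindent{\it Step 4. From sets to vectors.}
Assume \eqref{eq:discrepancy} and put $\beta\coloneqq13\sqrt{\Gamma/k}$. Let $v,w$ be nonnegative unit vectors. Write $s(\alpha)\coloneqq\#\{i:v_i>\alpha\}$ and $s'(\alpha')\coloneqq\#\{j:w_j>\alpha'\}$, so that $\int_0^\infty2\alpha s(\alpha)\dd\alpha=\int_0^\infty2\alpha's'(\alpha')\dd\alpha'=1$. Decomposing both vectors into level sets gives
\[
|v^{\mathsf T}V_\xi w|\leq\int_0^\infty\!\!\int_0^\infty
\min\bigl\{\beta\sqrt{s(\alpha)s'(\alpha')},\,3s(\alpha),\,3s'(\alpha')\bigr\}\dd\alpha\dd\alpha'.
\]
Where $1/k\leq\alpha'/\alpha\leq k$, use the first term and $2\sqrt{ss'}\leq(\alpha/\alpha')s+(\alpha'/\alpha)s'$. This region contributes at most $\beta\log k$. Use the second term where $\alpha'<\alpha/k$ and the third where $\alpha<\alpha'/k$. These regions together contribute at most $3/k$. A complex unit vector is a combination, with coefficients $\pm1,\pm\ii$, of four nonnegative vectors whose norms sum to at most $2$. Therefore $\norm{V_\xi}\leq4(\beta\log k+3/k)\leq64\sqrt{\Gamma/k}\log k$.
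\end{proof}

\begin{lemma}\label{lem:diagonal}
Let $\Xi\subset\RR^d$ have at most $e^N$ elements, let $s\in[0,T]^I$, and set
\[
b_\xi(i)\coloneqq\frac1k\sum_{a=1}^ke^{\ii\sqrt{2s_i}\,\xi\cdot Z_{ia}}-e^{-s_i|\xi|^2}.
\]
With probability at least $1-4^{-N}$, one has $\frac1N\sum_{i\in I}|b_\xi(i)|^2\leq32/k$ for all $\xi\in\Xi$.
\end{lemma}

\begin{proof}
Hoeffding's inequality for the real and imaginary parts gives $\PP(|b_\xi(i)|>y)\leq4e^{-ky^2/4}$. Hence $\EE[e^{k|b_\xi(i)|^2/8}]\leq1+\int_1^\infty4z^{-2}\dd z=5$. By independence in $i$, the bound fails for a given $\xi$ with probability at most $5^Ne^{-4N}$. The claim follows since $5e^{-3}\leq1/4$.
\end{proof}

\subsection{Operator estimates and time discretization}

For a family $F=(F_i)_{i\in I}$ of continuous $\ell\ZZ^d$-periodic functions, put
\[
\norm F_\gamma^2\coloneqq\frac1N\sum_{i\in I}e^{-2\gamma t_i}\norm{F_i}_2^2,\qquad
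[F]\coloneqq\max_{i\in I}[F_i],\qquad
\Av F\coloneqq\frac1N\sum_{i\in I}F_i.
\]
Let $\norm F_0$ be the same norm without the weights, so that $\norm F_\gamma\leq\norm F_0\leq e^\Gamma\norm F_\gamma$. A single function is identified with a constant family. For $s\in[0,T]^I$ and a table of degree $k$, define
\begin{align*}
(S^sF)_i&\coloneqq P_{s_i}F_i,
&(S^s_kF)_i(x)&\coloneqq\frac1k\sum_{a=1}^kF_i\bigl(x+\sqrt{2s_i}Z_{ia}\bigr),\\
(KF)_i&\coloneqq h\sum_{j<i}P_{t_i-t_j}F_j,
&(K_kF)_i(x)&\coloneqq\frac1{\gamma k}\sum_{a:\,(i,a)\text{ retained}}e^{\gamma\tau_{ia}}F_{J_{ia}}\bigl(x+\sqrt{2\tau_{ia}}Z_{ia}\bigr),
\end{align*}
where $\tau_{ia}\coloneqq t_i-t_{J_{ia}}$. We use three vectors $s$, with entries $t_i$, $T-t_i$, and $T$. They are denoted by $t$, $T-t$, and $T$.

For $R\geq1$, set
\[
\Xi_R\coloneqq\{\xi\in(2\pi/\ell)\ZZ^d:|\xi|\leq R\},\qquad
\omega\coloneqq2\bigl(\sqrt{2d}/R\bigr)^\rho.
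\]
Then $\#\Xi_R\leq(1+\ell R)^d$. Call a table \emph{good} if it satisfies the conclusions of Lemmas~\ref{lem:matrix} and~\ref{lem:diagonal} for $\Xi_R$ and these three vectors.

\begin{lemma}\label{lem:operators}
One has $\norm{KF}_\gamma\leq(T/\Gamma)\norm F_\gamma$. For a good table, all periodic H\"older $F$ and $g$, and $s\in\{t,T-t,T\}$,
\begin{align}
\norm{(K_k-K)F}_\gamma&\leq\frac{64T\log k}{\sqrt{\Gamma k}}\norm F_\gamma+3T\omega[F],\label{eq:opK}\\
\norm{(S_k^s-S^s)g}_0&\leq6k^{-1/2}\norm g_2+2\omega[g],\label{eq:opS}\\
\norm{\Av(S_k^s-S^s)F}_2&\leq6k^{-1/2}\norm F_0+2\omega[F].\label{eq:opAv}
\end{align}
\end{lemma}

\begin{proof}
All these operators commute with translations. On the vector of weighted Fourier coefficients $(e^{-\gamma t_i}\widehat F_i(\xi))_{i\in I}$, the operators $K$ and $K_k$ act as $A_\xi/\gamma$ and $\widehat A_\xi/\gamma$. The operator $S_k^s-S^s$ multiplies $\widehat F_i(\xi)$ by $b_\xi(i)$. Parseval's identity now gives the bound for $K$. It also bounds the contribution of $\Xi_R$ by the first term in each of \eqref{eq:opK}--\eqref{eq:opAv}, where for \eqref{eq:opAv} we apply the Cauchy--Schwarz inequality in $i$.

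For a periodic function $v$, one has $|v-P_{R^{-2}}v|\leq(\sqrt{2d}/R)^\rho[v]$. Since $1-e^{-|\xi|^2/R^2}\geq1/2$ for $|\xi|>R$, the part of $v$ with frequencies outside $\Xi_R$ has norm at most $\omega[v]$. The second terms follow from $\norm{\widehat A_\xi-A_\xi}\leq3$, $1/\gamma\leq T$, and $|b_\xi(i)|\leq2$.
\end{proof}

\begin{lemma}\label{lem:time}
Let $f\in\calF$, $g\in\calG^\ell_{d,\Lambda}$, and $u=u_{f,g}$. For $0\leq i\leq N$, the function
\[
r_i\coloneqq u(t_i)-P_{t_i}g-h\sum_{j<i}P_{t_i-t_j}f(u(t_j))
\]
satisfies $\norm{r_i}_2\leq C\log(eN)/N$, where $C$ depends only on $T$ and $L$.
\end{lemma}

\begin{proof}
Put $\varphi(a)\coloneqq\min\{1,h/a\}$, with $\varphi(0)=1$. Then $\int_0^T\varphi=h\log(eN)$ and $h\sum_{j<N}\varphi(t_j)\leq2h\log(eN)$. For $0\leq b\leq h$, the operator $P_{a+b}-P_a$ has norm at most $\sup_{\lambda\geq0}e^{-a\lambda}(1-e^{-b\lambda})\leq\varphi(a)$ on periodic $L^2$. For $s\in[t_j,t_{j+1}]$, equation \eqref{eq:mild} therefore gives $\norm{u(s)-u(t_j)}_2\leq\varphi(t_j)+2LBh\log(eN)$. If also $j<i$, then
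\[
\norm{P_{t_i-s}f(u(s))-P_{t_i-t_j}f(u(t_j))}_2
\leq LB\varphi(t_i-s)+L\varphi(t_j)+2L^2Bh\log(eN).
\]
Integrating over $s$ and summing over $j<i$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:periodic}}

\begin{proof}
{\it Step 1. Parameters.}
Choose an integer $M\geq100$, depending only on $\delta$, such that $\theta\coloneqq2M^{-1/2}\log M<1$ satisfies $5M\leq\theta^{-(2+\delta/2)}$. Since $\log M\geq2$,
\begin{equation}\label{eq:geometric}
M^{-m/2}\log(M^m)\leq(\theta/2)^m\qquad\text{for }m\in\NN.
\end{equation}
Next choose $\Gamma\geq1$ such that $\kappa\coloneqq64LT/\sqrt\Gamma\leq\theta/6$, and put $C_0\coloneqq2+2LTe^\Gamma$. The level $n\in\NN$ is chosen in Step~5, and no constant before that step depends on it. Define $R$ by $\Lambda C_0^n\omega=\theta^n$. Let $N$ be the least integer with
\[
N\geq\max\{10,\,n,\,d\log(1+\ell R)\}\quad\text{and}\quad\log(eN)/N\leq\theta^n.
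\]
Draw one table of each degree $M,M^2,\ldots,M^n$. By Lemmas~\ref{lem:matrix} and~\ref{lem:diagonal}, the probability that some table is not good is at most
\[
\sum_{k\geq100}k(e/4)^k+N\bigl(4e^{-2N}+N^{-4}+3\cdot4^{-N}\bigr)<\frac18.
\]
The tables contain at most $2dNM^n$ scalar Gaussian variables. With probability at least $7/8$, all have absolute value at most $\sqrt{2\log(16dNM^n)}$. Fix an outcome with both properties. The rest of the proof is deterministic.

\medskip\noindent{\it Step 2. The template.}
Let $f\in\calF$ and $g\in\calG^\ell_{d,\Lambda}$ be arbitrary. Define families by $U^0\coloneqq0$, $D^0\coloneqq f(0)$, and, for $1\leq m<n$,
\[
U^m\coloneqq S^t_{M^m}g+\sum_{l=0}^{m-1}K_{M^{m-l}}D^l,
\qquad D^m\coloneqq f(U^m)-f(U^{m-1}).
\]
The output is
\[
\Psi[f,g]\coloneqq\Av\Bigl(S^T_{M^n}g+T\sum_{l=0}^{n-1}S^{T-t}_{M^{n-l}}D^l\Bigr).
\]
Unrolling the recursion gives a template whose shifts and coefficients are determined by the tables.

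Since $[K_kF]\leq Te^\Gamma[F]$, we have $[U^m]\leq\Lambda+2LTe^\Gamma\sum_{l<m}[U^l]$. By induction, $\Lambda+\sum_{l<n}[U^l]\leq\Lambda C_0^n$. The choice of $R$ thus gives
\begin{equation}\label{eq:high}
\omega[g]\leq\theta^n\quad\text{and}\quad\omega\sum_{l<n}[D^l]\leq2L\theta^n.
\end{equation}

\medskip\noindent{\it Step 3. The error recursion.}
Write $\mathbf u=(u(t_i))_{i\in I}$, $\mathbf r=(r_i)_{i\in I}$, and $E_m\coloneqq\norm{U^m-\mathbf u}_\gamma$. Since $\mathbf u=S^tg+Kf(\mathbf u)+\mathbf r$ and $\sum_{l<m}D^l=f(U^{m-1})$,
\[
U^m-\mathbf u=(S^t_{M^m}-S^t)g+\sum_{l=0}^{m-1}(K_{M^{m-l}}-K)D^l+K\bigl(f(U^{m-1})-f(\mathbf u)\bigr)-\mathbf r.
\]
Here $\norm{D^0}_\gamma\leq L$ and $\norm{D^l}_\gamma\leq L(E_l+E_{l-1})$ for $l\geq1$. The families $D^l$ depend on the tables, but Lemma~\ref{lem:operators} holds for every input. Together with Lemma~\ref{lem:time}, \eqref{eq:geometric}, and \eqref{eq:high}, it gives
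\[
E_m\leq C_1\theta^m+\kappa\Bigl(E_{m-1}+\sum_{l=1}^{m-1}(\theta/2)^{m-l}(E_l+E_{l-1})\Bigr),\qquad1\leq m<n,
\]
where $C_1$ depends only on $T$ and $L$. Put $C_2\coloneqq\max\{B,2C_1\}$, so that $E_0\leq C_2$. If $E_l\leq C_2\theta^l$ for all $l<m$, the expression in parentheses is at most $3C_2\theta^{m-1}$. Since $\kappa\leq\theta/6$, induction gives $E_m\leq C_2\theta^m$ for all $m<n$.

\medskip\noindent{\it Step 4. The error at time $T$.}
Removing the weights gives $\norm{U^l-\mathbf u}_0+\norm{D^l}_0\leq C\theta^l$ for $l<n$. Moreover,
\begin{align*}
\Psi[f,g]-u(T)={}&\Av(S^T_{M^n}-S^T)g+T\sum_{l=0}^{n-1}\Av(S^{T-t}_{M^{n-l}}-S^{T-t})D^l\\
&+T\Av S^{T-t}\bigl(f(U^{n-1})-f(\mathbf u)\bigr)-r_N.
\end{align*}
By \eqref{eq:opAv}, \eqref{eq:high}, Lemma~\ref{lem:time}, and $M^{-1/2}\leq\theta/2$,
\[
\norm{\Psi[f,g]-u(T)}_2\leq C\theta^n+C\sum_{l=0}^{n-1}(\theta/2)^{n-l}\theta^l\leq C_3\theta^n,
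\]
where $C_3\geq1$ depends only on $T,L,\delta$.

\medskip\noindent{\it Step 5. Size and shifts.}
Let $n$ be the least positive integer with $C_3\theta^n\leq\e$. Then $\theta^{-n}\leq C/\e$, $n\leq C\log(2/\e)$, and $\log R\leq C\log(d\Lambda/\e)$. Hence
\[
(5M)^n\leq C\e^{-2-\delta/2}\quad\text{and}\quad
N\leq C\bigl(d\log(d\Lambda\ell/\e)+\e^{-1}\log(2/\e)\bigr).
\]
Let $q_m$ be the largest number of calls to $f$ and $g$ needed for one value $U^m_i(x)$, with $q_{-1}=q_0=0$. As for the usual MLP recursion \cite{HJKNW},
\[
q_m\leq M^m+\sum_{l=0}^{m-1}M^{m-l}(2+q_l+q_{l-1}).
\]
Induction gives $1+q_m\leq1+M^m+M^m(5^m-1)/2\leq(5M)^m$ for $m\ge1$. The output averages $N$ quantities that obey the same count with $m=n$, and each call accounts for a bounded number of arithmetic operations. Therefore $\Size(\Psi)\leq CN(5M)^n$, which gives \eqref{eq:size}.

Finally, each shift is a sum of at most $n+1$ vectors $\sqrt{2\tau}Z_{ia}$ whose times $\tau$ add up to $T$. By the Cauchy--Schwarz inequality, $|c|_\infty^2\leq4T(n+1)\log(16dNM^n)\leq C\log^2(d\Lambda\ell/\e)$.
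\end{proof}

\section{A lower bound for periodic data}\label{sec:lower}

We take $\ell=1$ and $f=0$. A Gaussian random initial condition reduces arbitrary rules to linear ones, and a rank estimate bounds the size of a linear rule.

\begin{theorem}\label{thm:lower}
There exists $c\in(0,1/4)$, depending only on $T$, with the following property. Let $2^{-d/2}\leq\e\leq c$ and $\Lambda\geq d^2$. If a $Q$-point rule approximates $P_Tg$ with $L^2([0,1]^d)$ error at most $\e$ for every $g\in\calG^1_{d,\Lambda}$, then
\[
Q\geq\frac{c\,d\log\Lambda}{\e^2\log^2(1/\e)}.
\]
\end{theorem}

For $\Lambda\geq d^2$ and $1/d\leq\e\leq c$, the upper bound \eqref{eq:size} is $O(d\log\Lambda\cdot\e^{-2-\delta})$. In this range the two bounds have the same dependence on $d$ and $\Lambda$.

We use \cite[Theorem~1.1]{Alon}. It provides an absolute constant $c_0>0$ such that, for $\nu^{-1/2}\leq\alpha<1/4$, every real $\nu\times\nu$ matrix with diagonal entries at least $1/2$ and off-diagonal entries in $[-\alpha,\alpha]$ has rank at least $c_0\log\nu/(\alpha^2\log(1/\alpha))$.

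\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants $C$ depend only on $T$. Let the rule be given by $\Phi$ and $c_1,\ldots,c_Q$. Set
\[
q\coloneqq\lceil\Lambda^{1/4}\rceil,\qquad
m\coloneqq\bigl\lceil\sqrt{\log(1/\e)/T}\bigr\rceil,\qquad
b\coloneqq2\sqrt{\log(1/\e)},
\]
and let $\Xi_0\coloneqq2\pi m\{0,\ldots,q-1\}^d$ and $\Xi\coloneqq\Xi_0-\Xi_0$. Then $m\leq Cb$, and $e^{-T|\xi|^2}\leq\e$ for every nonzero $\xi\in\Xi$. For $w\in\RR^Q$, put
\[
R_w(\xi)\coloneqq e^{-T|\xi|^2}-\sum_{j=1}^Qw_je^{\ii\xi\cdot c_j},\qquad
\beta\coloneqq\inf_w\max_{\xi\in\Xi}|R_w(\xi)|.
\]

\medskip\noindent{\it Step 1. A Gaussian field.}
The sum $\sum_\xi\lambda_\xi|R_w(\xi)|^2$ is convex in $w$ and linear in $\lambda$. By the minimax theorem on the compact simplex, there is a probability vector $\lambda$ on $\Xi$ for which its infimum over $w$ equals $\beta^2$. Let
\[
G(x)\coloneqq\sum_{\xi\in\Xi}\sqrt{\lambda_\xi}\bigl(\zeta_\xi\cos(\xi\cdot x)+\zeta'_\xi\sin(\xi\cdot x)\bigr),
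\]
with independent standard Gaussian coefficients. Each $G(x)$ is standard Gaussian, and $P_TG(x)-\sum_jw_jG(x+c_j)$ has variance $\sum_\xi\lambda_\xi|R_w(\xi)|^2$. Consequently, given $G(x+c_1),\ldots,G(x+c_Q)$, the variable $P_TG(x)$ is Gaussian with variance $\beta^2$.

\medskip\noindent{\it Step 2. An admissible initial condition.}
Let $g\coloneqq\max\{-1,\min\{1,G/b\}\}$. For every $x$,
\begin{equation}\label{eq:clip}
\EE|G(x)-bg(x)|^2\leq\int_0^\infty2ze^{-(b+z)^2/2}\dd z\leq2e^{-b^2/2}=2\e^2.
\end{equation}
Bernstein's inequality for trigonometric polynomials gives $\sup|\partial_iG|\leq2\pi mq\sup|G|$. Hence $\sup|G|$ is at most twice the maximum of $|G|$ over a uniform grid of $(7dq)^d$ points in the period cell $[0,1/m)^d$. By a union bound, the event
\[
\mathcal E\coloneqq\bigl\{\sup|G|\leq2\sqrt{2d\log(7dq)+4}\bigr\}
\]
has probability at least $1-e^{-2}>3/4$. On $\mathcal E$, the Lipschitz constant of $g$ is at most $Cqd\sqrt{\log(7dq)}\leq C\Lambda^{3/4}\sqrt{\log\Lambda}$. The assumptions force $d\geq2\log_2(1/c)$, so this is at most $\Lambda$ if $c$ is small. Thus $g\in\calG^1_{d,\Lambda}$ on $\mathcal E$.

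\medskip\noindent{\it Step 3. Reduction to a linear rule.}
Let $Y$ be uniform on $[0,1]^d$ and independent of $G$, and put
\[
V\coloneqq P_TG(Y)-b\,\Phi\bigl(Y,g(Y+c_1),\ldots,g(Y+c_Q)\bigr).
\]
The accuracy of the rule, Jensen's inequality, and \eqref{eq:clip} give $(\EE[V^2\mathbf 1_{\mathcal E}])^{1/2}\leq\eta\coloneqq(b+\sqrt2)\e$. Therefore $\PP(|V|\leq2\eta)\geq1/2$. If $\beta>0$, conditioning on $Y$ and the values $G(Y+c_j)$ bounds the same probability by $4\eta/(\sqrt{2\pi}\beta)$. It follows that $\beta\leq4\eta$. Choose $w$ with $\max_\Xi|R_w|\leq5\eta$.

\medskip\noindent{\it Step 4. Rank.}
Put $\alpha\coloneqq5\eta+\e\leq C\e\sqrt{\log(1/\e)}$. Then $q^{-d/2}\leq\e\leq\alpha<1/4$ if $c$ is small. The matrix
\[
\Bigl(\sum_{j=1}^Qw_j\cos\bigl((\xi-\xi')\cdot c_j\bigr)\Bigr)_{\xi,\xi'\in\Xi_0}
\]
has rank at most $2Q$, diagonal entries at least $1-\alpha$, and off-diagonal entries in $[-\alpha,\alpha]$. Alon's theorem gives $2Q\geq c_0d\log q/(\alpha^2\log(1/\e))$, which proves the claim after decreasing $c$.
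\end{proof}

\section{Nonperiodic equations on cubes}\label{sec:cube}

Translates of a cube, unlike those of a torus, can be disjoint. A template must therefore contain enough shifts to cover the region reached by the diffusion. We show that this requirement determines the optimal size on the exponential scale.

Let $\mathsf Q(d,\Lambda,\ell,\e)$ be the least size of a template satisfying $\norm{u_{f,g}(T)-\Psi[f,g]}_2\leq\e$ for all $f\in\calF$ and $g\in\calG_{d,\Lambda}$. For a real random variable with density $p$, let $\Ent$ denote its differential entropy $-\int p\log p$. With $U$ uniform on $[0,1]$ and $Z_1$ an independent standard Gaussian variable, set
\[
\mathfrak h_\ell\coloneqq\Ent\bigl(U+\ell^{-1}\sqrt{2T}Z_1\bigr).
\]
This number is finite because the variance is finite. It is positive because the density is everywhere less than one.

\begin{theorem}\label{thm:cube}
The following statements hold.
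\begin{enumerate}
\item[(i)] Fix $\ell\geq1$ and $\e\in(0,1)$, and let $\Lambda_d\geq2$ grow at most polynomially in $d$. Then
\[
\lim_{d\to\infty}\frac1d\log\mathsf Q(d,\Lambda_d,\ell,\e)=\mathfrak h_\ell.
\]
\item[(ii)] There is $c>0$, depending only on $T$, such that $\mathsf Q(d,\Lambda,\ell,\e)\geq(1-\e)e^{cd/\ell}$ for all $d\in\NN$, $\Lambda\geq2$, $\ell\geq1$, and $\e\in(0,1)$.
\item[(iii)] For every $\delta>0$ there is $C$, depending only on $T,L,\rho,\delta$, such that $\mathsf Q(d,\Lambda,\ell,\e)$ is at most the right-hand side of \eqref{eq:size} whenever $\e\in(0,1)$ and $\ell\geq Cd\log(d\Lambda\ell/\e)$.
\end{enumerate}
The lower bounds in {\rm(i)} and {\rm(ii)} hold already for $f=0$ and arbitrary $Q$-point rules.
\end{theorem}

\subsection{A covering estimate for averaging operators}

We use the following consequence of \cite[Theorem~4.1.1]{Tropp}. If $A_1,\ldots,A_k$ are $d_1\times d_2$ matrices and $\epsilon_1,\ldots,\epsilon_k$ are independent uniform signs, then
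\begin{equation}\label{eq:tropp}
\EE\Bigl\lVert\sum_a\epsilon_aA_a\Bigr\rVert\leq\Bigl(2\log(d_1+d_2)\sum_a\norm{A_a}^2\Bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:cover}
Let $Y$ and $W$ be independent random vectors in $\RR^d$, and suppose that $Y$ and $Y+W$ have densities $p$ and $p'$. Let $D$ be a union of $J$ disjoint Borel sets, called cells. Suppose that $\Theta,\eta>0$ satisfy
\[
\PP\bigl(p(Y)>\Theta p'(Y+W)\text{ or }Y+W\notin D\bigr)\leq\eta^2.
\]
Then for every $k\in\NN$ there are $c_1,\ldots,c_k\in\RR^d$ such that
\[
\Bigl\lVert\frac1k\sum_{a=1}^kF(\cdot+c_a)-\EE[F(\cdot+W)]\Bigr\rVert_{L^2(p)}
\leq4\eta+\sqrt{\frac{8\Theta\log((k+1)J)}k}
\]
for every Borel function $F\colon\RR^d\to[-1,1]$ with oscillation at most $\eta$ on each cell.
\end{lemma}

\begin{proof}
Let $\mathcal V\subset L^2(p')$ be the span of the indicators of the cells. Let $\chi(y,c)$ be the indicator of the conditions $p(y)\leq\Theta p'(y+c)$ and $y+c\in D$. The operator $A_c\colon\mathcal V\to L^2(p)$ given by $A_cv\coloneqq\chi(\cdot,c)v(\cdot+c)$ has norm at most $\sqrt\Theta$.

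Draw $c_1,\ldots,c_k$ independently with the law of $W$, and put
\[
\Delta_1\coloneqq\Bigl\lVert\frac1k\sum_aA_{c_a}-\EE A_W\Bigr\rVert,\qquad
\Delta_2\coloneqq\Bigl\lVert\frac1k\sum_a(1-\chi(\cdot,c_a))\Bigr\rVert_{L^2(p)}.
\]
For fixed samples, the ranges of the $A_{c_a}$ span a space of dimension at most $kJ$. Symmetrization and \eqref{eq:tropp}, applied conditionally on the samples, give $\EE\Delta_1\leq\sqrt{8\Theta\log((k+1)J)/k}$. The hypothesis and Jensen's inequality give $\EE\Delta_2\leq\eta$ and $\norm{\EE[1-\chi(\cdot,W)]}_{L^2(p)}\leq\eta$. Fix samples for which $\Delta_1+\Delta_2$ is at most its expectation.

Given $F$, let $v\in\mathcal V$ agree with $F$ at one point of each cell. Then $\norm v_{L^2(p')}\leq1$ and $|F(y+c)-A_cv(y)|\leq\eta+1-\chi(y,c)$. The error for $F$ is therefore at most $\Delta_1+\Delta_2+3\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

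\begin{proof}
Let $X_s\coloneqq Y+\sqrt2W_s$, where $Y$ is uniform on $[0,\ell]^d$ and $W$ is an independent standard Brownian motion. Let $p_s$ be the density of $X_s$, and let $H_s$ be the entropy of one coordinate. Convolution does not decrease entropy, so $H_s$ is nondecreasing. Also, $H_0=\log\ell$ and $H_T-H_0=\mathfrak h_\ell$. The coordinates are independent and identically distributed, with bounded density and finite variance. For fixed $s$ and $\ell$, the law of large numbers therefore gives
\begin{equation}\label{eq:lln}
-d^{-1}\log p_s(X_s)\to H_s\qquad\text{in probability as }d\to\infty.
\end{equation}

\medskip\noindent{\it Step 1. Lower bounds.}
Consider a $Q$-point rule with error at most $\e$ for $f=0$. Put $A\coloneqq\bigcup_j([0,\ell]^d+c_j)$, $A^+\coloneqq\{x:\dist(x,A)<1\}$, and $g\coloneqq\min\{1,\dist(\cdot,A)\}$. Both $g$ and $-g$ belong to $\calG_{d,\Lambda}$, and the rule gives them the same output on the cube. Hence $\e\geq\norm{P_Tg}_2\geq\EE[g(X_T)]$, so that
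\begin{equation}\label{eq:mustcover}
\PP(X_T\in A^+)\geq1-\e.
\end{equation}

An interval $[a-1,a+\ell+1]$ is disjoint from $(-\infty,-1)$ or from $(\ell+1,\infty)$. A coordinate of $X_T$ lies in each of these half-lines with probability at least $c/\ell$, where $c\coloneqq\PP(\sqrt{2T}Z_1>2)$. Thus $\PP(X_T\in A^+)\leq Q(1-c/\ell)^d$, which proves (ii).

Now fix $\ell$. For $\lambda>0$, the $1$-neighborhood of $[0,\ell]^d$ has volume at most
\[
\int_{\RR^d}e^{\lambda(1-\dist(x,[0,\ell]^d)^2)}\dd x=e^\lambda\bigl(\ell+\sqrt{\pi/\lambda}\bigr)^d.
\]
Taking $\lambda=d^{2/3}$ shows that $A^+$ has volume at most $Q\ell^de^{3d^{2/3}}$. Let $\tau>0$, and split according to whether $p_T(X_T)\leq e^{-d(H_T-\tau)}$. Then \eqref{eq:lln} and \eqref{eq:mustcover} give
\[
1-\e\leq o(1)+Qe^{3d^{2/3}}e^{-d(\mathfrak h_\ell-\tau)}.
\]
Since $\tau$ is arbitrary, the lower bound in (i) follows.

\medskip\noindent{\it Step 2. A dimension-free time discretization.}
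We use a martingale argument familiar from the discretization of backward stochastic differential equations \cite{Zhang}. Fix $N\in\NN$, and put $h\coloneqq T/N$, $t_j\coloneqq jh$, $w_j\coloneqq u(T-t_j)$, and $\phi(z)\coloneqq z+hf(z)$. Let $\mathcal Y_s\coloneqq u(T-s,X_s)$. By \eqref{eq:mild} and the Markov property, $\mathcal M_s\coloneqq\mathcal Y_s+\int_0^sf(\mathcal Y_r)\dd r$ is a martingale bounded by $B(1+LT)$. Hence $r_j\coloneqq w_j-P_h\phi(w_{j+1})$ satisfies
\[
r_j(X_{t_j})=\EE\Bigl[\int_{t_j}^{t_{j+1}}\bigl(f(\mathcal Y_s)-f(\mathcal Y_{t_{j+1}})\bigr)\dd s\Bigm|X_{t_j}\Bigr].
\]
It follows that $\norm{r_j}_{L^2(p_{t_j})}\leq Lh\bigl(LBh+\norm{\mathcal M_{t_{j+1}}-\mathcal M_{t_j}}_{L^2(\PP)}\bigr)$. Orthogonality of the martingale increments and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:euler}
\sum_{j<N}\norm{r_j}_{L^2(p_{t_j})}\leq C_4N^{-1/2},
\end{equation}
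where $C_4$ depends only on $T$ and $L$.

\medskip\noindent{\it Step 3. The upper bound in (i).}
Choose first $N$ and then $\eta\in(0,1)$, independently of $d$, such that $e^{LT}(C_4N^{-1/2}+5BN\eta)\leq\e$. Fix $\tau>0$. Partition $[-d,d]^d$ into $J$ cubes of diameter at most $(\eta/\Lambda_d)^{1/\rho}$, with $\log J=O(d\log d)$. For $j<N$, set
\[
\Theta_j\coloneqq\exp\bigl(d(H_{t_{j+1}}-H_{t_j}+\tau)\bigr),\qquad k_j\coloneqq\lceil\Theta_je^{\tau d}\rceil.
\]
By \eqref{eq:lln} and Gaussian tails, for large $d$ the hypothesis of Lemma~\ref{lem:cover} holds for $X_{t_j}$ and $X_{t_{j+1}}-X_{t_j}$ with $\Theta=\Theta_j$. With $k=k_j$, the square root in that lemma tends to zero. For large $d$ we thus obtain an average $\widehat P_j$ of $k_j$ translations such that
\[
\norm{(\widehat P_j-P_h)F}_{L^2(p_{t_j})}\leq5\eta\qquad\text{for all }F\in\calG_{d,\Lambda_d}.
\]

Define $v_N\coloneqq g$, $v_j\coloneqq\widehat P_j\phi(v_{j+1})$, and $\Psi[f,g]\coloneqq v_0$. An application of $\phi$ multiplies $1+\sup|v|$ and $[v]$ by at most $1+Lh$, and averaging increases neither. Hence $\phi(v_{j+1})/B\in\calG_{d,\Lambda_d}$ for every $j<N$. We have
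\[
v_j-w_j=(\widehat P_j-P_h)\phi(v_{j+1})+P_h\bigl(\phi(v_{j+1})-\phi(w_{j+1})\bigr)-r_j,
\]
and $P_h$ is a contraction from $L^2(p_{t_{j+1}})$ to $L^2(p_{t_j})$. Iterating and using \eqref{eq:euler} gives
\[
\norm{v_0-u(T)}_2\leq e^{LT}\bigl(5BN\eta+C_4N^{-1/2}\bigr)\leq\e.
\]
The size of this template is $O(N\prod_jk_j)=O\bigl(N2^Ne^{d(\mathfrak h_\ell+2N\tau)}\bigr)$, because the entropy increments telescope. Letting $d\to\infty$ and then $\tau\to0$ completes the proof of (i).

\medskip\noindent{\it Step 4. Large cubes.}
Put $r\coloneqq C_5\log(d\Lambda\ell/\e)\geq1$, where $C_5$ is a large constant depending only on $T,L,\rho,\delta$. Suppose that $\ell\geq dr$. Then $\ell'\coloneqq\ell+2r+2\leq(1+4/d)\ell$. Let $\Psi$ be the template of Theorem~\ref{thm:periodic} for period $\ell'$, H\"older constant $3\Lambda$, and accuracy $\e/20$. It satisfies the required size bound. If $C_5$ is large enough, all its shifts satisfy $|c|_\infty\leq r$.

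Given $g\in\calG_{d,\Lambda}$, multiply it by $\max\{0,1-\dist(\cdot,[-r,\ell+r]^d)\}$. The product vanishes on the boundary of $[-r-1,\ell+r+1]^d$. Its periodic extension $\widetilde g$ from this cube has $[\widetilde g]\leq2(\Lambda+1)\leq3\Lambda$, and $\Psi[f,g]=\Psi[f,\widetilde g]$ on $[0,\ell]^d$. In the normalized norm of $[0,\ell]^d$, we obtain
\[
\norm{\Psi[f,g]-u_{f,\widetilde g}(T)}_2\leq(\ell'/\ell)^{d/2}\frac\e{20}\leq\frac{e^2\e}{20}\leq\frac\e2.
\]
For $x\in[0,\ell]^d$, apply Gr\"onwall's inequality to $s\mapsto(P_{T-s}|u_{f,g}(s)-u_{f,\widetilde g}(s)|)(x)$. This gives
\[
|u_{f,g}(T,x)-u_{f,\widetilde g}(T,x)|\leq e^{LT}(P_T|g-\widetilde g|)(x)\leq2de^{LT}e^{-r^2/(4T)}\leq\frac\e2
\]
if $C_5$ is large enough. This proves (iii).
\end{proof}

\begin{remark}
The lower bounds persist if $\calG_{d,\Lambda}$ is replaced by the continuous finite expressions of cost $O(d^4)$ with values in $[-1,1]$ over the dictionary $\mathcal D_\sigma$ of \cite{LY}, with no H\"older bound imposed. Indeed, by \cite[Theorem~1]{SYZ}, a continuous function on a cube can be approximated uniformly to any accuracy $\eta$ by a continuous expression $\widehat g$ of that cost. Apply this to the function $g$ of Step~1 on a cube containing $A$. The expression $\max\{0,\min\{1,\widehat g-\eta\}\}$ is nonnegative, vanishes on $A$, and is at least $g-2\eta$ on that cube. Enlarging the cube and letting $\eta\to0$ recovers \eqref{eq:mustcover}.
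\end{remark}

\section{Conclusion}

For bounded periodic H\"older data and Lipschitz scalar nonlinearities, one fixed MLP template of polynomial size solves all the corresponding semilinear heat equations in spatial $L^2$. Its size is nearly optimal in the range $\Lambda\geq d^2$ and $1/d\leq\e\leq c$. For nonperiodic data on a fixed cube, at fixed accuracy, data-independent shifts require exponential size, with the exact rate $\mathfrak h_\ell$. Two questions remain open. We do not know whether the additive term $\e^{-1}$ in \eqref{eq:size}, which comes from the time grid, is necessary when $d$ is much smaller than $\e^{-1}$. Also, our tables are drawn once at random, and we do not know how to construct or certify them in deterministic polynomial time.

\begin{thebibliography}{99}
\bibitem{ACKM} N.~Agarwal, K.~Chandrasekaran, A.~Kolla, and V.~Madan. On the expansion of group-based lifts. arXiv:1311.3268.
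\bibitem{Alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18 (2009), 3--15.
\bibitem{AR} N.~Alon and Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures Algorithms} 5 (1994), 271--284.
\bibitem{BL} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26 (2006), 495--519.
\bibitem{CHW} P.~A. Cioica-Licht, M.~Hutzenthaler, and P.~T. Werner. Deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear partial differential equations. arXiv:2205.14398.
\bibitem{DM} T.~De Ryck and S.~Mishra. Generic bounds on the approximation error for physics-informed (and) operator learning. arXiv:2205.11393.
\bibitem{EHJK} W.~E, M.~Hutzenthaler, A.~Jentzen, and T.~Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. \emph{Partial Differ. Equ. Appl.} 2 (2021).
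\bibitem{FO} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms} 27 (2005), 251--275.
\bibitem{FKS} J.~Friedman, J.~Kahn, and E.~Szemer\'edi. On the second eigenvalue of random regular graphs. \emph{Proc. 21st ACM STOC} (1989), 587--598.
\bibitem{HV} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39 (1993), 752--772.
\bibitem{HJKN} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, and T.~A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. arXiv:1901.10854.
\bibitem{HJKNW} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A. Nguyen, and P.~von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. \emph{Proc. R. Soc. A} 476 (2020), 20190630.
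\bibitem{LiangYang} S.~Liang and H.~Yang. Finite expression method for solving high-dimensional partial differential equations. \emph{J. Mach. Learn. Res.} 26 (2025).
\bibitem{LY} Z.~H. Liu and H.~Yang. Finite expression approximation of high-dimensional PDEs without the curse of dimensionality. arXiv:2609.32229.
\bibitem{RVW} O.~Reingold, S.~Vadhan, and A.~Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. \emph{Ann. of Math.} 155 (2002), 157--187.
\bibitem{SYZ} Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{Sukharev} A.~G. Sukharev. Optimal numerical integration formulas for some classes of functions of several variables. \emph{Soviet Math. Dokl.} 20 (1979), 472--475.
\bibitem{Tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8 (2015), 1--230.
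\bibitem{Wyner} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21 (1975), 163--179.
\bibitem{Zhang} J.~Zhang. A numerical scheme for BSDEs. \emph{Ann. Appl. Probab.} 14 (2004), 459--488.
\end{thebibliography}

\end{document}
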